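\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\title{Negative Margins, Condition Numbers and Rank in Semidefinite Feasibility:\\ NP-Hardness with Optimal Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\maketitle

\begin{abstract}
A semidefinite feasibility problem asks for a positive definite combination of given symmetric $n\times n$ matrices, or for a dual certificate that there is none. The \textit{margin} of the matrices controls how fast elementary algorithms like the Perceptron answer either question. Working with finite point sets, Ramdas and Pe\~na showed that the Perceptron estimates a positive margin as it runs, and asked how to estimate a negative one. We determine the best exponent that a polynomial-time estimate can have for semidefinite systems, assuming $\mathrm{P}\neq\mathrm{NP}$. For every $\epsilon>0$, estimating the negative margin within $n^{1/2-\epsilon}$ is NP-hard, while the factor $50\sqrt n$ is attainable in time polynomial in the input length and the logarithm of the inverse margin. The hardness comes from a geometric statement: it is NP-hard to tell whether a subspace of traceless matrices makes the smallest possible angle with the semidefinite cone, whose sine is $n^{-1/2}$, or an angle whose sine is at least $n^{-\epsilon}$. It follows that Renegar's condition number is NP-hard to estimate within $n^{1/2-\epsilon}$, and the least rank of a dual certificate within $n^{1-\epsilon}$. These exponents are also optimal. The reduction is deterministic and does not use the PCP theorem.
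\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_d$ be real symmetric $n\times n$ matrices. Write $\A^*w=\sum_j w_jA_j$ for $w\in\R^d$, and $\A X=(\tr A_1X,\dots,\tr A_dX)$. The \textit{primal} feasibility problem is
\begin{equation}
?\exists w ~:~ \A^*w\succ 0, \tag{P}
\end{equation}
and the \textit{dual} problem, which is feasible exactly when (P) is not, is
\begin{equation}
?\exists X\succeq 0 ~:~ \A X=\zeros,\ \tr X=1. \tag{D}
\end{equation}

This is a linear separation problem for the points $\A(\psi\psi^T)\in\R^d$, one for each unit vector $\psi\in\R^n$. Problem (P) asks for a $w$ making positive dot-product with all of them. A certificate for (D) writes the origin as a convex combination of them, and its rank is the number of points used. When the $A_j$ are diagonal, only $n$ points matter and we recover binary linear classification.

For finite point sets, Ramdas and Pe\~na \cite{RP16} organized the geometry, the error bounds and the algorithms of (P) and (D) around one signed quantity, the affine margin. They proved that the Normalized Perceptron approximates it when it is positive, and left open whether an elementary algorithm can estimate it when it is negative. The same question arises for general conic systems, where the rates of elementary algorithms again depend on such condition measures \cite{EF00}.

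Our goal is to answer this question for semidefinite systems, and for all efficient algorithms, elementary or not. The answer also shows that two simple guarantees of the Perceptron cannot be polynomially improved unless $\mathrm{P}=\mathrm{NP}$. We first recall the quantities involved.

\paragraph{Notation} For matrices, $\langle X,Y\rangle=\tr X^TY$ and $\|X\|$ is the Frobenius norm. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\triangle=\{X\succeq0:\tr X=1\}$, and $\mathrm{lin}(\A)$ for the range of $\A$. A symmetric matrix splits into its positive and negative parts as $X=X_+-X_-$. Two facts are used throughout. First, positive semidefinite matrices have nonnegative inner products, so $0\preceq X\preceq X'$ implies $\|X\|\le\|X'\|$. Second, $\|X_-\|$ is the distance from $X$ to the semidefinite cone, so it does not increase when we pass to a principal submatrix.

A system is \textit{normalized} if $\|\A X\|\le1$ on $\triangle$. To \textit{estimate} a number $x>0$ \textit{within} $\gamma$ is to output $\hat x$ with $x\le\hat x\le\gamma x$. All inputs are rational.

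\subsection{Margin $\rho_\A$}

The affine margin of \cite{RP16}, applied to our point set, is
\begin{equation}
\rho_\A ~:=~ \max\big\{\lmin(\A^*w) ~:~ w\in\mathrm{lin}(\A),\ \|w\|=1\big\}.
\end{equation}
Put $\rho_\A^+=\max\{0,\rho_\A\}$ and $\rho_\A^-=\min\{0,\rho_\A\}$. Then $\rho_\A^+=\min_{X\in\triangle}\|\A X\|$ is the value of a convex program. In contrast, when $\rho_\A<0$,
\begin{equation}\label{eq:K}
\frac1{|\rho_\A^-|}=\max_{w\in K}\|w\|,\qquad K:=\{w\in\mathrm{lin}(\A):I+\A^*w\succeq0\},
\end{equation}
so we must maximize a norm over a convex body.

For a body given by an oracle, the best factor attainable in polynomial time is of order $\sqrt{d/\log d}$ \cite{BGKKLS98}. This is almost $n$ when $d$ is of order $n^2$. For explicit polytopes, the problem is NP-hard \cite{BGKL90} and has no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{B02}. See \cite{B26} for recent hardness results on the related problem for slices of the $\ell_1$ ball. We know of no published NP-hardness result for \eqref{eq:K} with a polynomial factor.

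\paragraph{Condition Numbers} When (P) is feasible, Renegar's distance to ill-posedness \cite{R95} in Euclidean norms is
\begin{equation}
\sigma_\A~:=~\min\{\|\A X\|:X\succeq0,\ \|X\|=1\}.
\end{equation}
It is the least operator norm of a perturbation of $\A$ that makes (D) feasible, and the condition number is $\|\A\|_{\rm op}/\sigma_\A$. Since $\|X\|\le\tr X\le\sqrt n\|X\|$ on the cone,
\begin{equation}\label{eq:sandwich}
\rho_\A^+~\le~\sigma_\A~\le~\sqrt n\,\rho_\A^+ .
\end{equation}
Freund and Vera \cite{FV03} showed that the difficulty of estimating such distances depends on the norms: some choices allow constant factors, and another leads to a co-NP-complete problem. The coordinate-free form of $\sigma_\A$ is an angle between a subspace and the cone \cite{BF09,AB12}.

\paragraph{Low-Rank Certificates} Call $X\in\triangle$ a \textit{$\delta$-certificate} if $\|\A X\|\le\delta$. A feasible (D) has an exact certificate of rank $O(\sqrt d)$ \cite{B95,P98}. If the system is normalized, Perceptron and Frank--Wolfe iterations find a $\delta$-certificate of rank $O(1/\delta^2)$ \cite{H08,RP16}. These bounds hold for every instance, and one would like to do better when a certificate of very low rank exists. Hardness results for minimizing rank, mostly for the more restricted problem of matrix completion, appear in \cite{HMRW14,CH25}. We know of none that approaches the bounds above.

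\subsection{Summary of Contributions}

Below, $\epsilon>0$ is an arbitrary constant.
\begin{itemize}
\item \textbf{Geometric}: In Sec.~\ref{sec:angles} we state the main result, Theorem~\ref{thm:main}. It says that the angle between a traceless subspace and the semidefinite cone is NP-hard to locate, almost across its whole range. We deduce that $|\rho_\A^-|$ and $\sigma_\A$ are NP-hard to estimate within $n^{1/2-\epsilon}$, and that it is NP-hard to tell whether the least rank of a certificate is $1$ or at least $n^{1-\epsilon}$.

\item \textbf{Analytic}: In Sec.~\ref{sec:hash} we build a hash family whose nearly optimal collision bound follows from polynomially many linear equations between positive semidefinite matrices. In Sec.~\ref{sec:bound} we use it to turn an unsatisfiable formula into a Hoffman-type error bound, which proves Theorem~\ref{thm:main}.

\item \textbf{Algorithmic}: In Sec.~\ref{sec:alg} we check that the exponents are tight. Unless $\mathrm{P}=\mathrm{NP}$, the Perceptron already attains the best exponents for estimating $\sigma_\A$ and for the rank of a $\delta$-certificate. A barrier method estimates $|\rho_\A^-|$ within $50\sqrt n$ for normalized systems, in time polynomial in the input length and $\log(1/|\rho_\A^-|)$.
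\end{itemize}

We close by discussing where the ingredients come from and how the orthant differs.

\section{From Margins to Angles}\label{sec:angles}

Let $L\neq\{0\}$ be a subspace of traceless symmetric $n\times n$ matrices. The sine of its angle with the semidefinite cone is
\[
\theta(L)~:=~\min_{0\ne Y\in L}\frac{\|Y_-\|}{\|Y\|}~\le~1 .
\]
Both this angle and the negative margin are smallest when $L$ contains a centered rank-one matrix.

\begin{proposition}\label{prop:range}
Every traceless symmetric $Y$ satisfies
\[
|\lmin(Y)|~\ge~\frac{\|Y_-\|}{\sqrt{n-1}}\qquad\text{and}\qquad \|Y_-\|~\ge~\frac{\|Y\|}{\sqrt n}.
\]
Both are equalities when $Y=\psi\psi^T-I/n$ for a unit vector $\psi$.
\end{proposition}
\begin{proof}
There are at most $n-1$ negative eigenvalues. This gives the first inequality, and also $\|Y_+\|\le\tr Y_+=\tr Y_-\le\sqrt{n-1}\,\|Y_-\|$, which gives the second. The matrix $\psi\psi^T-I/n$ has eigenvalue $1-1/n$ once and $-1/n$ with multiplicity $n-1$.
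\end{proof}

Thus $n^{-1/2}\le\theta(L)\le1$. Our main theorem says that, in the worst case, an efficient algorithm can learn almost nothing more unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a deterministic polynomial-time map from 3-CNF formulas to nonzero rational subspaces $L$ of traceless symmetric $n\times n$ matrices, with $n$ at least the number of variables, such that:
\begin{enumerate}
\item If the formula is satisfiable, then $\psi\psi^T-I/n\in L$ for some unit vector $\psi$. In particular, $\theta(L)=n^{-1/2}$.
\item If the formula is unsatisfiable, then $\|Y\|\le n^{\epsilon}\,\|Y_-\|$ for all $Y\in L$. That is, $\theta(L)\ge n^{-\epsilon}$.
\end{enumerate}
\end{theorem}

The proof occupies Secs.~\ref{sec:hash} and \ref{sec:bound}. We first draw its consequences.

By the \textit{system of} a rational subspace we mean a pairwise orthogonal rational basis $A_1,\dots,A_d$ with $\frac12\le\|A_j\|\le1$. Gram--Schmidt and rescaling by powers of two produce one in polynomial time. If $\Pi$ is the orthogonal projection onto the subspace, then
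\begin{equation}\label{eq:basis}
\tfrac12\|w\|\le\|\A^*w\|\le\|w\|,\qquad \tfrac12\|\Pi X\|\le\|\A X\|\le\|\Pi X\| .
\end{equation}
In particular, the system is normalized. In the next three proofs, $L$ comes from Theorem~\ref{thm:main} with $\epsilon'=\epsilon/3$ in place of $\epsilon$. By adding unused variables, we make $n$ large enough to absorb constant factors.

\subsection{Estimating $|\rho_\A^-|$}

\begin{corollary}\label{cor:margin}
For every $\epsilon>0$, it is NP-hard to estimate $|\rho_\A^-|$ within $n^{1/2-\epsilon}$. This holds even for normalized systems with linearly independent $A_j$ and $\rho_\A\le-1/(2n)$.
\end{corollary}
\begin{proof}
Take the system of $L$. For every unit $w$, Proposition~\ref{prop:range} and \eqref{eq:basis} give $\lmin(\A^*w)\le-\theta(L)/(2\sqrt n)$. Hence $\rho_\A\le-1/(2n)$ always, and $|\rho_\A^-|\ge n^{-1/2-\epsilon'}/2$ in case~2. In case~1, write $\psi\psi^T-I/n=\A^*w$. Then $\|w\|\ge\frac12$ and $\lmin(\A^*w)=-1/n$, so $|\rho_\A^-|\le2/n$.
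\end{proof}

On these instances $\mathrm{lin}(\A)=\R^d$, so the affine margin equals the classical one. The hardness is therefore unrelated to the instability of $\rho_\A^-$ noted in \cite{RP16}. Since $|\rho_\A^-|\ge1/(2n)$, it also applies to algorithms whose running time is polynomial in the inverse margin, as is typical of elementary ones.

\subsection{Estimating the Condition Number}

\begin{corollary}\label{cor:sigma}
For every $\epsilon>0$, it is NP-hard to estimate $\sigma_\A$, or the condition number $\|\A\|_{\rm op}/\sigma_\A$, within $n^{1/2-\epsilon}$. This holds even for normalized systems with $\rho_\A^+\ge1/(2\sqrt n)$.
\end{corollary}
\begin{proof}
Take the system of $L^\perp$, so that $\frac12\le\|\A\|_{\rm op}\le1$. Since $I\in L^\perp$, \eqref{eq:basis} gives $\rho_\A^+\ge1/(2\sqrt n)$. In case~1, the matrix $\psi\psi^T$ is at distance $n^{-1/2}$ from $L$, so $\sigma_\A\le n^{-1/2}$.

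In case~2, let $X\succeq0$ have norm one, let $Y$ be its projection onto $L$, and put $t=\|X-Y\|$. Then $\|Y_-\|\le t$, so $1\le t+\|Y\|\le2n^{\epsilon'}t$. Hence $\sigma_\A\ge n^{-\epsilon'}/4$.
\end{proof}

\subsection{The Rank of a Certificate}

\begin{corollary}\label{cor:rank}
For every $\epsilon>0$, given a normalized system for which $I/n$ solves (D), it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item (D) has an exact certificate of rank one.
\item Every $\delta$-certificate with $\delta\le1/(2\sqrt n)$ has $\|X\|^2\le n^{-1+\epsilon}$, and so has rank at least $n^{1-\epsilon}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take the system of $(L+\R I)^\perp$. In case~1 of Theorem~\ref{thm:main}, $\psi\psi^T$ is a certificate. In case~2, let $X$ be a $\delta$-certificate and let $Y$ be its projection onto $L$. The projection of $X$ onto $\R I$ is $I/n$, so
\[
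\|Y_-\|~\le~\|X-Y\|~\le~ n^{-1/2}+2\delta~\le~2n^{-1/2}.
\]
Thus $\|X\|\le4n^{\epsilon'-1/2}$. Finally, $1=(\tr X)^2\le\mathrm{rank}(X)\,\|X\|^2$.
\end{proof}

So minimizing rank over a nonempty spectrahedron is NP-hard within $n^{1-\epsilon}$, while the factor $n$ is trivial. Because $d\le n^2$, the exponent in the Barvinok--Pataki bound $O(\sqrt d)$ cannot be improved by an efficient algorithm unless $\mathrm{P}=\mathrm{NP}$, even when a rank-one solution is promised.

\section{Hashing with Matrices}\label{sec:hash}

Here is the plan. We encode a truth assignment $x$ by the table of its hash values $h_s(x)$ over all seeds $s$. Different assignments rarely collide, so their tables are nearly orthogonal. A solution of our equations will behave locally like a mixture of assignments. If the formula is unsatisfiable, the mixture must remain undecided about some variable even after a hash value is revealed. Since collisions are rare, each hash value must then carry very little weight.

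The difficulty is that a solution need not be a true mixture. We therefore need a hash whose collision bound can be proved from local consistency alone.

\paragraph{Parameters} Fix an integer $g\ge\max\{7,17/\epsilon\}$. Let $B=4g$, and let $q$ be the least power of two with $q\ge(2B)^g$. These are constants. By adding unused variables, we assume that the formula has $N=2^m$ variables and at most $N$ clauses, and that $N$ exceeds a sufficiently large constant depending on $g$. Put
\[
r=gm,\qquad k=q^r .
\]
Then $k$ is polynomial in $N$, and $N\le q^m=k^{1/g}$.

\subsection{The Hash Family}

Given matrices $G_0,\dots,G_{r-1}\in\F_q^{B\times2}$ and a sequence $z_0,z_1,\dots$ in $\F_q^2$, define
\[
c_j(z)=\sum_{i=0}^jG_{j-i}\,z_i~\in\F_q^B,\qquad 0\le j<r .
\]
We need the following standard linear form of Schulman's tree codes \cite{S96,SH11}.

\begin{proposition}\label{prop:code}
In time polynomial in $k$, one can find $G_0,\dots,G_{r-1}$ with this property: whenever $z_0\ne0$ and $1\le u\le r$, at least $(1-1/g)u$ of the vectors $c_0(z),\dots,c_{u-1}(z)$ are nonzero.
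\end{proposition}
\begin{proof}
Choose the $G_j$ uniformly at random, and fix $z_0\neq0,z_1,\dots,z_{u-1}$. Since $c_j(z)$ is $G_jz_0$ plus a function of $G_0,\dots,G_{j-1}$, the vectors $c_0(z),\dots,c_{u-1}(z)$ are independent and uniform. More than $u/g$ of them vanish with probability at most $2^uq^{-Bu/g}=2^uq^{-4u}$. A union bound over $z$ and $u$ gives failure probability at most $\sum_{u\ge1}(2/q^2)^u<1$. There are only $k^{2B}$ choices of the matrices, so exhaustive search finds a good one.
\end{proof}

For $c\in\F_q^B$ and $a\in\F_q$, write $c[a]=\sum_{b=1}^Bc_ba^{b-1}$. Take a complete binary tree of depth $m$ with leaves $1,\dots,N$. Given $x\in\F_2^N$ and a \textit{seed} $s=(s_1,\dots,s_r)\in\F_q^r$, attach a word $y^\nu=(y_0^\nu,\dots,y^\nu_r)\in\F_q^{r+1}$ to every node $\nu$. Leaf $i$ gets $(x_i,0,\dots,0)$. An internal node $\nu$ with children $\nu_0,\nu_1$ gets
\begin{equation}\label{eq:hash}
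z^\nu_j=(y_j^{\nu_0},y_j^{\nu_1})\quad(0\le j\le r),\qquad y_0^\nu=0,\qquad y_j^\nu=c_{j-1}(z^\nu)[s_j]\quad(1\le j\le r).
\end{equation}
The hash $h_s(x)\in\F_q^r$ is the word at the root without its initial zero. There are $k$ seeds and $k$ possible hash values.

By induction, $y_j^\nu$ and $z_j^\nu$ are $\F_2$-linear in $x$ and depend on the seed only through $s_1,\dots,s_j$. Every level of the tree uses the same seed, and this is what keeps $k$ polynomial.

\subsection{Views and Cells}

A \textit{context} is a map of the form $e(x)=x_i$ or $e(x)=(x_i,h_{s'}(x))$. The \textit{views} are the following linear maps on $\F_2^N$, for all seeds $s,s'$ and contexts $e$:
\begin{enumerate}
\item the zero map;
\item $(h_s,h_{s'},x_J)$, where $x_J$ lists the variables in a set $J$ with $0\le|J|\le4$;
\item $e$ itself, $(e,y^\nu)$ for each node $\nu$, and $(e,z_0^\nu,\dots,z_j^\nu)$ for each internal $\nu$ and $0\le j\le r$, with the words computed from $s$.
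\end{enumerate}
A \textit{cell} is a nonempty fiber of a view. It is an affine subspace of $\F_2^N$, so cells can be listed and compared by Gaussian elimination.

There are $O((N^4+N^2r)k^2)$ views, and each has at most $2q^2k^3$ cells. For large $N$ we therefore have
\begin{equation}\label{eq:count}
\text{at most $k^3$ views,}\qquad\text{at most $k^7$ cells,}\qquad |F|\ge k^{-4}\,2^N\text{ for each cell $F$.}
\end{equation}

Let $U$ assign to every cell a symmetric matrix of some fixed order, and put $U(\emptyset)=0$. We call $U$ \textit{additive} if, for all views $f,f'$ with $\ker f\subseteq\ker f'$ and every cell $F'$ of $f'$,
\[
U(F')=\sum_{F\subseteq F',\ F\text{ a cell of }f}U(F).
\]
These are polynomially many linear equations. For any $x$ and any symmetric $Z$, the function $U(F)=\ind[x\in F]\,Z$ is additive.

We write $\sum_{s,s',F}$ for a sum over all pairs of seeds and all cells $F$ of $(h_s,h_{s'})$. It has at most $k^4$ terms.

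\subsection{The Collision Bound}

\begin{proposition}\label{prop:collide}
Let $U$ be additive with positive semidefinite values, and put $Z=U(\F_2^N)$. For every variable $i$,
\[
\sum_{s,s',F}\big\langle U(F\cap\{x_i=0\}),\,U(F\cap\{x_i=1\})\big\rangle~\le~k^{6/g}\,\|Z\|^2 .
\]
\end{proposition}
\begin{proof}
If $Z=0$ then $U=0$, so assume $\|Z\|=1$. For a view $f$ and two of its values $v,\bar v$, put
\[
\mu_f(v,\bar v)=\langle U(f^{-1}(v)),U(f^{-1}(\bar v))\rangle .
\]
These numbers are nonnegative and sum to one, so $\mu_f$ is a probability distribution. We use bars for its second component. If a view $f'$ is a function of $f$, additivity shows that $\mu_{f'}$ is the image of $\mu_f$ under that function, applied to both components.

Fix a context $e$ containing $x_i$, and an event $\Ev$ about $(e,\bar e)$ that implies $x_i\ne\bar x_i$. We claim that, for a uniform seed $s$,
\begin{equation}\label{eq:onehash}
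\Ex_s\ \mu_{(e,h_s)}\big(\Ev\text{ and }h_s=\bar h_s\big)~\le~k^{-1+3/g}\,\mu_e(\Ev).
\end{equation}
The proposition follows from two uses of the claim. First take $e=x_i$ and $\Ev=\{x_i=0,\bar x_i=1\}$, calling the seed $s'$. Then, for each $s'$, take $e=(x_i,h_{s'})$ and $\Ev=\{x_i=0,\bar x_i=1,h_{s'}=\bar h_{s'}\}$. On average over $(s,s')$, the probability that $x_i=0$, $\bar x_i=1$ and both hashes agree is at most $k^{-2+6/g}$. Multiplying by $k^2$ gives the statement.

To prove \eqref{eq:onehash}, let $\tau(y,\bar y)$ be the first index at which two words differ, or $r+1$ if they are equal. Put
\[
\lambda=q^{1-2/g},\qquad \beta=(B/q)^{1-1/g}.
\]
Our choice of $q$ gives $\lambda\beta\le\frac12$ and $2\le 2\lambda\le q$. For each node define
\[
T_\nu=\Ex_s\,\Ex_{\mu_{(e,y^\nu)}}\big[\ind_\Ev\,\lambda^{\tau(y^\nu,\bar y^\nu)}\big].
\]
We bound this quantity in three steps.

\medskip\noindent
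\textbf{(1) The next seed symbol is fresh.} Fix an internal node $\nu$, and drop the superscript $\nu$. Draw $s$ uniformly, and then draw $(e,z),(\bar e,\bar z)$ from $\mu_{(e,z_0,\dots,z_r)}$. This determines both copies of the words at $\nu$ and at its children. Given $s$, they have the distributions used to define $T$ at these nodes. Let
\[
\Hist_j=(s_1,\dots,s_j;\ e,\bar e;\ z_0,\bar z_0,\dots,z_j,\bar z_j).
\]
Given $s$, the entries of $\Hist_j$ other than the seed symbols have distribution $\mu_{(e,z_0,\dots,z_j)}$. This view depends only on $s_1,\dots,s_j$. Hence $s_{j+1}$ is uniform given $\Hist_j$.

\medskip\noindent
\textbf{(2) A difference reaches the parent quickly.} Let $\tau_0=\tau(z,\bar z)$. Condition on a value of $\Hist_{j_0}$ for which $\tau_0=j_0$, and let $0\le u\le r-j_0$. Call a step $j\in\{j_0+1,\dots,j_0+u\}$ \textit{live} if $c_{j-1}(z-\bar z)\ne0$. Whether $j$ is live is determined by $\Hist_{j-1}$. Proposition~\ref{prop:code}, applied to $z-\bar z$ with its $j_0$ leading zeros removed, shows that at least $(1-1/g)u$ of these steps are always live.

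At a live step, $y_j-\bar y_j$ is a nonzero polynomial of degree less than $B$, evaluated at $s_j$. By (1), it vanishes with probability at most $B/q$ given $\Hist_{j-1}$. Therefore
\[
\prod_{j=j_0+1}^{j_0+u}\ind[y_j=\bar y_j]\,(q/B)^{\ind[j\text{ is live}]}
\]
has conditional expectation at most one. It is at least $\beta^{-u}$ when $\tau(y,\bar y)>j_0+u$, so this event has conditional probability at most $\beta^u$. Since $j_0<\tau(y,\bar y)\le r+1$,
\[
\Ex\big[\lambda^{\tau(y,\bar y)}\mid\Hist_{j_0}\big]~\le~\sum_{u\ge0}\lambda^{j_0+u+1}\beta^u~\le~2\lambda\cdot\lambda^{j_0}~\le~q\,\lambda^{\tau_0}.
\]
When $\tau_0=r+1$, the bound $\lambda^{\tau(y,\bar y)}\le q\lambda^{\tau_0}$ is trivial.

\medskip\noindent
\textbf{(3) From the leaf to the root.} For either child $\nu'$ of $\nu$ we have $\tau_0\le\tau(y^{\nu'},\bar y^{\nu'})$. Also, $\Ev$ is determined by $\Hist_0$. So (2) gives $T_\nu\le q\,T_{\nu'}$. At leaf $i$, the two words differ at index $0$ whenever $\Ev$ holds, so $T=\mu_e(\Ev)$ there. Thus $T_{\rm root}\le q^m\mu_e(\Ev)=k^{1/g}\mu_e(\Ev)$. If the hashes agree, then $\lambda^{\tau}\ge\lambda^r=k^{1-2/g}$ at the root. Markov's inequality gives \eqref{eq:onehash}.
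\end{proof}

Note that the proof never uses a joint distribution on more than one node and its children.

\section{An Error Bound for Unsatisfiable Formulas}\label{sec:bound}

For a clause $C$, let $Q_C\subseteq\F_2^N$ be the subcube of assignments that falsify it. It fixes at most three variables. (We discard clauses that are always true.) A cell is \textit{false} if it lies in some $Q_C$.

\subsection{Some Variable Remains Undecided}

For scalar weights, it is clear that weights which decide every variable and avoid every $Q_C$ describe a satisfying assignment. For matrices, we must also show that the decisions nearly commute. This is why the views include a fourth variable.

\begin{proposition}\label{prop:round}
Assume the formula is unsatisfiable. Let $V$ assign a positive semidefinite matrix to every subcube fixing at most four variables, additively under splitting a subcube on one variable. Suppose $\|V(Q_C)\|\le\zeta$ for every clause. Put
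\[
W=V(\F_2^N),\qquad V_i^b=V(\{x_i=b\}),\qquad \eta=\sum_i\langle V_i^0,V_i^1\rangle .
\]
Then $\|W\|^2\le N^7(\eta+\zeta^2)$.
\end{proposition}
\begin{proof}
Let $P_i^0$ project onto the span of the eigenvectors of $V_i^0-V_i^1$ with positive eigenvalues. Put $P_i^1=I-P_i^0$ and $O_i=P_i^0-P_i^1$, so that $O_i$ is symmetric and orthogonal. Let $\kappa=\eta^{1/4}\|W\|^{1/2}$.

\medskip\noindent
\textbf{(1) The projections separate the two values.} The matrices $P_i^0(V_i^0-V_i^1)$ and $P_i^1(V_i^1-V_i^0)$ are positive semidefinite. Pairing them with $V_i^1$ and $V_i^0$ respectively gives
\[
\|P_i^0V_i^1\|^2\le\tr(V_i^1P_i^0V_i^0),\qquad \|P_i^1V_i^0\|^2\le\tr(V_i^1P_i^1V_i^0).
\]
The right-hand sides add up to $\langle V_i^0,V_i^1\rangle$. Hence $\|P_i^{1-b}V_i^b\|\le\sqrt\eta$ for $b=0,1$.

Now let $Q$ be a subcube fixing $x_i=b$, and write $M=V(Q)$ and $P=P_i^{1-b}$. Since $0\preceq M\preceq V_i^b\preceq W$,
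\begin{equation}\label{eq:sep}
\|PM\|^2=\langle M^{1/2}PM^{1/2},M\rangle\le\|PMP\|\,\|M\|\le\|PV_i^bP\|\,\|W\|\le\kappa^2 .
\end{equation}
Here we used that $M^{1/2}PM^{1/2}$ and $PMP$ have the same eigenvalues.

\medskip\noindent
\textbf{(2) They nearly commute with the weights.} By \eqref{eq:sep}, $O_iM$ is within $2\kappa$ of $(-1)^bM$, and so is its transpose $MO_i$. So $\|O_iM-MO_i\|\le4\kappa$.

From now on let $M=V(Q)$, where $Q$ fixes at most three variables. Splitting $Q$ on $x_j$ shows that $\|O_jM-MO_j\|\le8\kappa$ for every $j$. If $O$ is a product of fewer than $N$ of the $O_j$, it follows that $\|OM-MO\|\le8(N-1)\kappa$. If moreover $Q$ fixes $x_i=b$, then \eqref{eq:sep} gives
\begin{equation}\label{eq:word}
\|P_i^{1-b}\,OM\|\le8N\kappa .
\end{equation}

\medskip\noindent
\textbf{(3) Apply the projections in turn.} For $x\in\F_2^N$, put $\Pi_x=P_N^{x_N}\cdots P_1^{x_1}$. By Pythagoras, $\sum_x\|\Pi_xS\|^2=\|S\|^2$ for every matrix $S$. If $Q$ fixes $x_i=b$, then
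\begin{align*}
\sum_{x:\,x_i\ne b}\|\Pi_xM\|^2&=\sum_{x_1,\dots,x_{i-1}}\|P_i^{1-b}P_{i-1}^{x_{i-1}}\cdots P_1^{x_1}M\|^2\\
&=2^{-(i-1)}\sum_{a\in\{0,1\}^{i-1}}\|P_i^{1-b}O_{i-1}^{a_{i-1}}\cdots O_1^{a_1}M\|^2~\le~(8N\kappa)^2 .
\end{align*}
The second equality is the parallelogram law for $P_j^0,P_j^1=(I\pm O_j)/2$, used once for each $j<i$. The inequality is \eqref{eq:word}.

For a clause $C$, consider the seminorm $\|S\|_C=(\sum_{x\in Q_C}\|\Pi_xS\|^2)^{1/2}$. The matrix $W$ is the sum of $V(Q_C)$ and at most seven matrices $V(Q)$, where each $Q$ disagrees with $Q_C$ on some variable of $C$. Hence $\|W\|_C\le\zeta+56N\kappa$. The formula is unsatisfiable, so the subcubes $Q_C$ cover $\F_2^N$. Therefore
\[
\|W\|^2\le\sum_C\|W\|_C^2\le2N\zeta^2+6272\,N^3\sqrt\eta\,\|W\|\le2N\zeta^2+\tfrac12\|W\|^2+\tfrac12\,6272^2N^6\eta .
\]
This proves the claim for large $N$.
\end{proof}

\subsection{One Round}

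We now combine the two propositions, and allow the matrices to be indefinite.

\begin{proposition}\label{prop:step}
Assume the formula is unsatisfiable. Let $U$ be additive and vanish on false cells. Let $E\succeq0$ satisfy $U(F)+E\succeq0$ for every cell $F$. Then
\[
\Big(\sum_{s,s',F}\|U(F)\|^2\Big)^{1/2}\le~k^{7/g}\,\|U(\F_2^N)\|+k^7\|E\| .
\]
\end{proposition}
\begin{proof}
Put $\widetilde U(F)=U(F)+k^4\,2^{-N}|F|\,E$ and $\zeta=k^4\|E\|$. The function $\widetilde U$ is additive, and it is positive semidefinite by \eqref{eq:count}. On every cell it differs from $U$ by at most $\zeta$ in norm.

For each cell $F$ of $(h_s,h_{s'})$, apply Proposition~\ref{prop:round} to $V(Q)=\widetilde U(F\cap Q)$. Sum over $s,s',F$, and use Proposition~\ref{prop:collide} for each of the $N$ variables:
\[
\sum_{s,s',F}\|\widetilde U(F)\|^2~\le~N^7\big(Nk^{6/g}\|\widetilde U(\F_2^N)\|^2+k^4\zeta^2\big)~\le~k^{14/g}\|\widetilde U(\F_2^N)\|^2+k^5\zeta^2 .
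\]
The last step uses $N\le k^{1/g}$ and $g\ge7$. Taking square roots and returning to $U$, the left side of the statement is at most
\[
k^{7/g}\big(\|U(\F_2^N)\|+\zeta\big)+k^{5/2}\zeta+k^2\zeta~\le~k^{7/g}\|U(\F_2^N)\|+k^3\zeta .\qedhere
\]
\end{proof}

For a satisfying assignment $x$ and $U(F)=\ind[x\in F]\,Z$, the left side equals $k\|Z\|$. So one round creates a gap of nearly $k$. The $k^4$ matrices $U(F)$ fit into a square array with only $k^2$ block rows, which explains the exponent $1/2$. It remains to repeat the round until the auxiliary cells take up a negligible power of the dimension.

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The subspace} Let $\Lambda=\F_q^r\times\F_q^r$ be the set of pairs (seed, hash value), so $|\Lambda|=k^2$. Our matrices $X$ have the following diagonal blocks:
\begin{itemize}
\item a block $U_t(F)$ indexed by $\Lambda^t$, for each $0\le t<g$ and each cell $F$;
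\item a block $Z_g$ indexed by $\Lambda^g$;
\item a padding block, as large as all the others together.
\end{itemize}
Write $Z_t=U_t(\F_2^N)$ for $t<g$. In particular, $Z_0$ is a single diagonal entry of $X$. By \eqref{eq:count} there are at most $k^8$ blocks, and the order $n$ of $X$ satisfies
\begin{equation}\label{eq:n}
k^{2g}\le n\le k^{2g+6}.
\end{equation}

For $x\in\F_2^N$, define $\phi(x)\in\{0,1\}^\Lambda$ by $\phi(x)_{(s,v)}=\ind[h_s(x)=v]$. Let $\Psi(x)\in\{0,1\}^n$ equal $\ind[x\in F]\,\phi(x)^{\otimes t}$ on the rows of $U_t(F)$, equal $\phi(x)^{\otimes g}$ on the rows of $Z_g$, and vanish on the padding. Each $x$ lies in exactly one cell for each distinct kernel of a view. So $D:=\|\Psi(x)\|^2$ does not depend on $x$, and
\begin{equation}\label{eq:D}
k^g\le D\le k^{g+3},\qquad D\le n/2 .
\end{equation}

Let $L'$ be the space of symmetric matrices $X$ satisfying the following equations.
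\begin{enumerate}
\item[(a)] Each $U_t$ is additive and vanishes on false cells.
\item[(b)] For $t<g$, regard $Z_{t+1}$ as a $\Lambda\times\Lambda$ array of blocks indexed by $\Lambda^t$. Its block in position $((s,v),(s',v'))$ equals $U_t(\{h_s=v,\ h_{s'}=v'\})$.
\item[(c)] The padding block is zero, and $\tr X=D\,Z_0$.
\end{enumerate}
The reduction outputs
\[
L=\big\{X-\tfrac{\tr X}{n}I~:~X\in L'\big\}.
\]
There are polynomially many equations, with integer coefficients, so a basis of $L$ can be found in polynomial time. Entries outside the diagonal blocks are unconstrained, so $L\ne\{0\}$.

\paragraph{Satisfiable formulas} Let $x$ be a satisfying assignment and $X=\Psi(x)\Psi(x)^T$. Then $Z_t=(\phi(x)\phi(x)^T)^{\otimes t}$ and $U_t(F)=\ind[x\in F]\,Z_t$, so (a), (b) and (c) hold. Part~1 follows with $\psi=\Psi(x)/\sqrt D$.

\paragraph{Unsatisfiable formulas} Let $X\in L'$ and $\xi=\|X_-\|$. Let $E_t\succeq0$ be the sum, over all cells $F$, of the diagonal block of $X_-$ in the position of $U_t(F)$. Then $\|E_t\|\le k^7\xi$, and $U_t(F)+E_t\succeq0$ for every $F$. By (b) and Proposition~\ref{prop:step},
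\[
\|Z_{t+1}\|\le k^{7/g}\|Z_t\|+k^{14}\xi .
\]
Hence $\|Z_t\|\le k^7|Z_0|+gk^{21}\xi$ for all $t\le g$.

By additivity, the block of $X_+$ in the position of $U_t(F)$ is at most $Z_t+E_t$ in the semidefinite order. The other two diagonal blocks of $X_+$ have norms at most $\|Z_g\|+\xi$ and $\xi$. So every diagonal block of $X_+$ has norm at most $k^7|Z_0|+(g+1)k^{21}\xi$.

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Indeed, if $S$ has column blocks $S_b$, then $\|S^TS\|=\|\sum_bS_bS_b^T\|\le\sum_b\|S_b^TS_b\|$. We conclude that
\begin{equation}\label{eq:Xbound}
\|X\|~\le~\|X_+\|+\xi~\le~k^{15}|Z_0|+k^{30}\xi .
\end{equation}

Finally, let $Y=X-\alpha I$, where $\alpha=\tr X/n=DZ_0/n$. We bound $|Z_0|$ and $\xi$ in terms of $\|Y_-\|$, using \eqref{eq:n} and \eqref{eq:D}.
\begin{itemize}
\item If $\alpha\ge0$, then $\xi\le\|Y_-\|$. The padding block of $Y$ is $-\alpha I$, so $\|Y_-\|\ge\alpha\sqrt{n/2}$. Hence $|Z_0|\le(\sqrt{2n}/D)\|Y_-\|\le2k^3\|Y_-\|$.
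\item If $\alpha<0$, then $Y$ has the diagonal entry $Z_0(1-D/n)\le Z_0/2<0$, so $|Z_0|\le2\|Y_-\|$. Hence $\xi\le\|Y_-\|+|\alpha|\sqrt n\le(1+2k^3)\|Y_-\|$.
\end{itemize}
In both cases $|Z_0|$ and $\xi$ are at most $3k^3\|Y_-\|$. Since $Y$ is an orthogonal projection of $X$, \eqref{eq:Xbound} gives
\[
\|Y\|\le\|X\|\le k^{34}\,\|Y_-\|\le n^{17/g}\,\|Y_-\|\le n^\epsilon\,\|Y_-\| .
\]
This proves part~2. \qed

\section{Algorithms That Attain the Exponents}\label{sec:alg}

Throughout this section the system is normalized.

\subsection{The Perceptron}

In our setting, the worst mistake of $w$ is a bottom eigenvector of $\A^*w$. Starting from $X_0=0$ and $w_0=\zeros$, the Normalized Perceptron performs
\begin{flalign*}
&\text{(worst mistake)} &\psi_t&\in\arg\min_{\|\psi\|=1}\psi^T(\A^*w_{t-1})\psi,&\\
&\text{(average)} &X_t&\leftarrow\big(1-\tfrac1t\big)X_{t-1}+\tfrac1t\psi_t\psi_t^T,\qquad w_t\leftarrow\A X_t .&
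\end{flalign*}
The usual analysis applies (compare \cite[Propositions 5 and 6]{RP16}). Since $w_{t-1}^T\A(\psi_t\psi_t^T)\le\rho_\A^+\|w_{t-1}\|$, we have $\|tw_t\|^2\le(\|(t-1)w_{t-1}\|+\rho_\A^+)^2+1$. Induction gives
\begin{equation}\label{eq:NP}
\rho_\A^+\le\|w_t\|\le\rho_\A^++1/\sqrt t,\qquad X_t\in\triangle,\qquad \mathrm{rank}(X_t)\le t .
\end{equation}

When (P) is feasible, \eqref{eq:sandwich} and \eqref{eq:NP} show that $\sqrt n\|w_t\|$ estimates $\sigma_\A$ within $2\sqrt n$ once $t\ge(\rho_\A^+)^{-2}$. When (D) is feasible, $X_t$ is a $\delta$-certificate of rank at most $t=\lceil1/\delta^2\rceil$. Neither exponent can be improved.

\begin{corollary}\label{cor:perceptron}
Assume $\mathrm{P}\ne\mathrm{NP}$ and let $\epsilon>0$.
\begin{enumerate}
\item No algorithm estimates $\sigma_\A$ within $n^{1/2-\epsilon}$ in time polynomial in the input length and $1/\rho_\A^+$.
\item No algorithm finds a $\delta$-certificate of rank $O(\delta^{-2+\epsilon})$ in time polynomial in the input length and $1/\delta$, even when an exact certificate of rank one is promised.
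\end{enumerate}
\end{corollary}
\begin{proof}
Part~1 is Corollary~\ref{cor:sigma}. For part~2, use Corollary~\ref{cor:rank} with $\epsilon/4$ in place of $\epsilon$, and take $\delta=1/(2\lceil\sqrt n\,\rceil)$. In the first case of that corollary, the algorithm returns a $\delta$-certificate of rank $O(n^{1-\epsilon/2})$. In the second case, none exists. Running the algorithm for its time bound and checking the output would decide satisfiability.
\end{proof}

\subsection{Estimating $|\rho_\A^-|$ Within $O(\sqrt n)$}

To complete the picture, we check that the exponent in Corollary~\ref{cor:margin} cannot be raised. We use standard Dikin steps \cite{NN94,Y92} inside the body $K$ of \eqref{eq:K}. All vectors below lie in $\mathrm{lin}(\A)$, and $K$ contains the unit ball of this space.

For $c$ in the interior of $K$, let $S=I+\A^*c$ and $\Phi(c)=-\log\det S$. For a direction $u$, let $H=S^{-1/2}(\A^*u)S^{-1/2}$ and $\|u\|_c=\|H\|$, so that $\nabla\Phi(c)^Tu=-\tr H$. If $\|u\|_c\le\frac14$, then $c+u$ is interior, and the inequality $-\log(1+t)\le-t+t^2$ for $|t|\le\frac14$ gives
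\begin{equation}\label{eq:descent}
\Phi(c+u)\le\Phi(c)+\nabla\Phi(c)^Tu+\|u\|_c^2 .
\end{equation}

Say that $c$ is \textit{centered for} $b$ if $|(\nabla\Phi(c)-b)^Tu|\le\frac12\|u\|_c$ for all $u$. In that case,
\begin{equation}\label{eq:centered}
\|y-c\|_c\le4n-2\,b^T(y-c)\qquad\text{for all }y\in K .
\end{equation}
Indeed, for $u=y-c$ we have $I+H\succeq0$, so $\|H\|\le\tr(I+H)+\sqrt n\le2n-b^Tu+\frac12\|H\|$.

\begin{proposition}\label{prop:alg}
For a normalized system with $\rho_\A<0$, one can estimate $|\rho_\A^-|$ within $50\sqrt n$ using $O(n\log^2(2/|\rho_\A^-|))$ Dikin steps. The running time is polynomial in the input length and $\log(1/|\rho_\A^-|)$.
\end{proposition}
\begin{proof}
For $R=1,2,4,\dots$ we run the two stages below. If an iterate ever has norm greater than $R$, we double $R$ and start again.

\medskip\noindent
\textbf{Stage 1.} Let $f(c)=\Phi(c)-n\|c\|^2/(2R^2)$, and start from $c=\zeros$. Move from $c$ to $c+u$ as long as there is a $u$ with $\|u\|_c=\frac14$ such that either
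\[
\text{(i)}\quad\nabla f(c)^Tu\le-\tfrac18,\qquad\text{or}\qquad\text{(ii)}\quad\nabla f(c)^Tu\le0\ \text{ and }\ \|u\|^2\ge R^2/(4n).
\]
By \eqref{eq:descent}, either kind of step lowers $f$ by at least $\frac1{16}$. When no step is available, $c$ is centered for $b=nc/R^2$, and $\|u\|\le(2R/\sqrt n)\|u\|_c$ for all $u$.

\medskip\noindent
\textbf{Stage 2.} Starting again from $\zeros$, take steps of type (i) for the function $\Phi(c')+b^Tc'$. When no step is available, $c'$ is centered for $-b$.

\medskip
Both objectives start at zero, and are at least $-n\log(1+R)-n$ on the ball of radius $R$. So each value of $R$ takes $O(n\log(2R))$ steps. Both stages finish, at the latest, once $R\ge1/|\rho_\A^-|$.

Consider the first $R$ for which they do. Then $|b^Tc|\le n$ and $|b^Tc'|\le n$. Let $y\in K$. Inequality \eqref{eq:centered} at $c'$ gives $-b^Ty\le3n$, and then at $c$ it gives $\|y-c\|_c\le12n$. Hence $\|y\|\le R+24\sqrt nR\le25\sqrt nR$. On the other hand, $K$ has a point of norm at least $R/2$, from the previous value of $R$ or from the unit ball. By \eqref{eq:K}, the number $2/R$ estimates $|\rho_\A^-|$ within $50\sqrt n$.

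As for precision, a step of either type exists exactly when a certain rational quadratic form in $u$ fails to be positive definite. Gaussian elimination decides this and finds the direction. At every iterate in the ball we have $\Phi\le n$, so the eigenvalues of $S$ are at least $(e(1+R))^{-n}$. Rounding each new iterate to polynomially many bits therefore retains a decrease of $\frac1{32}$.
\end{proof}

\section{Discussion}

\subsection{Origins of the Ingredients}

The hash of Sec.~\ref{sec:hash} combines three familiar devices: hashing along a binary tree \cite{M87}, testing a polynomial at a random point as in the sum-check protocol \cite{LFKN92}, and tree codes \cite{S96,SH11}. Additivity is local consistency in the sense of Sherali and Adams \cite{SA90}. Step (1) of Proposition~\ref{prop:collide} is a no-signaling argument, and Kalai, Raz and Regev \cite{KRR16} earlier used no-signaling proofs to show hardness for linear programs. The point of our combination is that a fresh seed at every level would give $N^{\Omega(\log N)}$ seeds. With the tree code, all levels share one seed, and each level costs only a constant factor.

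The first inequality in Proposition~\ref{prop:round} is a relative of the Powers--St{\o}rmer inequality \cite{PS70}. Extracting an assignment by applying nearly commuting projections in turn is a technique from entangled games \cite{KKMTV11,IKM09}. The vector $\phi(x)$ is a quantum fingerprint \cite{BCWW01}, and tensor powers are a standard way to amplify a gap. Here only $\phi(x)$ is tensored repeatedly, so the auxiliary cells are paid for once.

\subsection{The Orthant Is Different}

Our hardness results concern the semidefinite cone, and the exponent $1/2$ really does depend on the off-diagonal entries. Consider the analogue of $\sigma_\A$ for a $d\times n$ matrix $A$ with (P) feasible. Its reciprocal is $R_2$, where
\[
R_t=\max\{\|p\|_t:p\ge\zeros,\ \|Ap\|\le1\}.
\]
Both $R_1$ and $R_\infty$ can be found by convex programming, and
\[
n^{-1/4}\sqrt{R_1R_\infty}~\le~\max\{R_1/\sqrt n,\ R_\infty\}~\le~R_2~\le~\sqrt{R_1R_\infty}.
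\]
So for the orthant the bound \eqref{eq:sandwich} is easily improved to a factor $n^{1/4}$. Corollary~\ref{cor:sigma} shows that for $n\times n$ matrices no polynomial improvement is possible unless $\mathrm{P}=\mathrm{NP}$, although the two cones have the same barrier parameter.

\subsection{Summary}

We showed that it is NP-hard to tell whether a traceless subspace is as close to the semidefinite cone as it can be, or within a factor $n^\epsilon$ of as far as it can be. Assuming $\mathrm{P}\ne\mathrm{NP}$, this fixes the best polynomial-time exponent in the matrix order $n$ for three quantities: $1/2$ for the negative margin, $1/2$ for Renegar's condition number of a feasible primal system, and $1$ for the least rank of a dual certificate.

Our exponents are optimal as functions of $n$. As a function of the number $d$ of matrices, Corollary~\ref{cor:margin} gives hardness within $d^{1/4-\epsilon}$, while the oracle algorithm gives about $\sqrt d$. We do not determine the right exponent in $d$ for semidefinite systems.

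\begin{thebibliography}{99}\small

\bibitem{AB12} D.~Amelunxen and P.~B\"urgisser. A coordinate-free condition number for convex programming. \textit{SIAM J. Optim.}, 22, 2012.

\bibitem{B95} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \textit{Discrete Comput. Geom.}, 13, 1995.

\bibitem{BF09} A.~Belloni and R.~Freund. A geometric analysis of Renegar's condition number, and its interplay with conic curvature. \textit{Math. Program.}, 119, 2009.

\bibitem{B26} V.~Bhattiprolu. Inapproximability of $L_1\to L_2$ subspace distortion. arXiv:2611.22531, 2026.

\bibitem{BGKL90} H.~Bodlaender, P.~Gritzmann, V.~Klee, and J.~van Leeuwen. Computational complexity of norm-maximization. \textit{Combinatorica}, 10, 1990.

\bibitem{B02} A.~Brieden. Geometric optimization problems likely not contained in APX. \textit{Discrete Comput. Geom.}, 28, 2002.

\bibitem{BGKKLS98} A.~Brieden, P.~Gritzmann, R.~Kannan, V.~Klee, L.~Lov\'asz, and M.~Simonovits. Approximation of diameters: randomization doesn't help. In \textit{FOCS}, 1998.

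\bibitem{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de Wolf. Quantum fingerprinting. \textit{Phys. Rev. Lett.}, 87, 2001.

\bibitem{CH25} D.~Chawin and I.~Haviv. New hardness results for low-rank matrix completion. In \textit{MFCS}, 2025.

\bibitem{EF00} M.~Epelman and R.~Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. \textit{Math. Program.}, 88, 2000.

\bibitem{FV03} R.~Freund and J.~Vera. On the complexity of computing estimates of condition measures of a conic linear system. \textit{Math. Oper. Res.}, 28, 2003.

\bibitem{HMRW14} M.~Hardt, R.~Meka, P.~Raghavendra, and B.~Weitz. Computational limits for matrix completion. In \textit{COLT}, 2014.

\bibitem{H08} E.~Hazan. Sparse approximate solutions to semidefinite programs. In \textit{LATIN}, 2008.

\bibitem{IKM09} T.~Ito, H.~Kobayashi, and K.~Matsumoto. Oracularization and two-prover one-round interactive proofs against nonlocal strategies. In \textit{CCC}, 2009.

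\bibitem{KRR16} Y.~Kalai, R.~Raz, and O.~Regev. On the space complexity of linear programming with preprocessing. In \textit{ITCS}, 2016.

\bibitem{KKMTV11} J.~Kempe, H.~Kobayashi, K.~Matsumoto, B.~Toner, and T.~Vidick. Entangled games are hard to approximate. \textit{SIAM J. Comput.}, 40, 2011.

\bibitem{LFKN92} C.~Lund, L.~Fortnow, H.~Karloff, and N.~Nisan. Algebraic methods for interactive proof systems. \textit{J. ACM}, 39, 1992.

\bibitem{M87} R.~Merkle. A digital signature based on a conventional encryption function. In \textit{CRYPTO}, 1987.

\bibitem{NN94} Yu.~Nesterov and A.~Nemirovskii. \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{P98} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \textit{Math. Oper. Res.}, 23, 1998.

\bibitem{PS70} R.~Powers and E.~St{\o}rmer. Free states of the canonical anticommutation relations. \textit{Comm. Math. Phys.}, 16, 1970.

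\bibitem{RP16} A.~Ramdas and J.~Pe\~na. Towards a deeper geometric, analytic and algorithmic understanding of margins. \textit{Optim. Methods Softw.}, 31, 2016. arXiv:1406.5311.

\bibitem{R95} J.~Renegar. Linear programming, complexity theory and elementary functional analysis. \textit{Math. Program.}, 70, 1995.

\bibitem{S96} L.~Schulman. Coding for interactive communication. \textit{IEEE Trans. Inform. Theory}, 42, 1996.

\bibitem{SA90} H.~Sherali and W.~Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \textit{SIAM J. Discrete Math.}, 3, 1990.

\bibitem{SH11} R.~Sukhavasi and B.~Hassibi. Linear error correcting codes with anytime reliability. In \textit{ISIT}, 2011.

\bibitem{Y92} Y.~Ye. On affine scaling algorithms for nonconvex quadratic programming. \textit{Math. Program.}, 56, 1992.

\end{thebibliography}

\end{document}
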